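# The Price of Learning Partial Covariance Operators with a Single Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leading singular functions of the partial covariance operator are the features of $X$ that $Y$ predicts best beyond $Z$. Existing spectral methods learn $d$ of them in one of two ways. The first minimizes a single loss, but needs as many features of $Z$ as the rank of the cross-covariance operator $\Sigma_{XZ}$. The second needs only $2d$ features of $Z$, but solves a bi-level problem. We ask whether both advantages can be had at once, and show that they cannot. Suppose the singular values of $\Sigma_{XZ}$ are at most $s_1\ge s_2\ge\cdots$. Among all single-level objectives that use $k$ features of $Z$ and depend on feature means and covariances, the smallest worst-case loss of signal is exactly $s_{k+1}^2+\dots+s_{k+d}^2$. For spectra decaying like $j^{-\alpha}$ with $\alpha\ge1/2$, no loss that is convex in the features of $(Y,Z)$, such as InfoNCE, improves this order at comparable width. Arbitrary Lipschitz losses can save at most a logarithmic factor in width.

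## 1. Introduction

Conditional independence (CI) testing asks whether $Y$ carries information about $X$ that $Z$ does not:
$$\mathcal H_0: X\perp\!\!\!\perp Y\mid Z\qquad\text{vs.}\qquad \mathcal H_1: X\not\perp\!\!\!\perp Y\mid Z .$$
The partial covariance operator vanishes exactly under $\mathcal H_0$. Under $\mathcal H_1$, its leading singular functions show where the dependence lies. For example, let $X$ be a gene expression profile, $Z$ a tissue image and $Y$ a clinical outcome. The image may explain hundreds of directions of expression, while only one or two have a further link to the outcome. One would like to find these few without modelling the hundreds.

Fröhlich et al. (2025) propose such a method and build the test SpectralCIT on it. They learn $d$ features of $X$ using only $2d$ features of $Z$, but the latter must solve an inner optimization problem. The earlier nested H-score of Xu and Zheng (2024) learns the same decomposition with one jointly minimized loss. Its guarantee requires at least $\operatorname{rank}\Sigma_{XZ}$ features of $Z$.

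**From two levels to one.** This contrast raises a question.

> *Can a single loss, minimized jointly over all networks, learn $d$ singular functions of the partial covariance operator with a number of features that depends only on $d$?*

For the ordinary covariance operator the answer is yes. The hardness theorem of Shah and Peters (2020) does not decide the conditional case, because we allow unlimited data and ask only where a loss is minimized.

**Contributions.**

**i.** We determine the exact minimax error of single-level objectives based on means and covariances, for every width and every bound on the spectrum of $\Sigma_{XZ}$ (Theorem 4.1). In particular, no such objective avoids the rank condition of Xu and Zheng.

**ii.** We prove lower bounds for all convex batch losses and all Lipschitz objectives (Theorems 4.2 and 4.3). They exhibit optimal or near-optimal features that capture none of the conditional dependence.

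**iii.** We deduce a sharp separation. When $\|\Sigma_{XZ}\|_{\rm HS}\le1$, a covariance-based single loss needs about $\eta^{-2}$ features of $Z$ to be sure of seeing a singular value $\eta$. A two-level objective needs one.

**Paper organization.** Section 2 fixes notation. Section 3 defines single-level objectives and gives two upper bounds. Section 4 states the lower bounds, and Section 5 discusses related work. The proofs are in the appendix.

## 2. Background

**Covariance operators.** Random variables take values in Euclidean spaces, and $\ddot Y=(Y,Z)$. Let $L_0^2(A)$ be the space of centered square-integrable functions of $A$. The cross-covariance operator $\Sigma_{AB}:L_0^2(B)\to L_0^2(A)$ is $g\mapsto\mathbb E[g(B)\mid A]$, and its adjoint is $\Sigma_{BA}$. The partial covariance operator is
$$\Sigma=\Sigma_{X\ddot Y\cdot Z}=\Sigma_{X\ddot Y}-\Sigma_{XZ}\Sigma_{Z\ddot Y}.$$
Thus $\Sigma^*h=\mathbb E[h(X)\mid\ddot Y]-\mathbb E[h(X)\mid Z]$. This is orthogonal to all functions of $Z$, so
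$$\Sigma\Sigma^*=\Sigma_{X\ddot Y}\Sigma_{\ddot YX}-\Sigma_{XZ}\Sigma_{ZX}.\tag{1}$$
These definitions need no absolute continuity, and we impose none.

**Spectral classes.** We assume throughout that $\Sigma_{X\ddot Y}$ is compact, and write $\sigma_j(\cdot)$ for singular values in decreasing order. For a sequence $1\ge s_1\ge s_2\ge\dots\ge0$, let $\mathcal P(s)$ be the set of laws with $\sigma_j(\Sigma_{XZ})\le s_j$ for all $j$.

**Quality of features.** For $u:\mathcal X\to\mathbb R^d$, let $\Pi_u$ be the orthogonal projection onto the span of its centered coordinates. The *deficit* of $u$ is
$$\Delta_P(u)=\sum_{j=1}^d\sigma_j(\Sigma)^2-\|\Pi_u\Sigma\|_{\rm HS}^2\ \ge 0 .$$
It is the signal lost relative to the best $d$ features.

We call $u$ *blind* if $\Pi_u\Sigma=0$, that is, if $\mathbb E[u(X)\mid Y,Z]=\mathbb E[u(X)\mid Z]$. For blind features, the representation error $\mathcal E^{\rm pow}_m$ of Fröhlich et al. is at least $\sigma_1(\Sigma)$.

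## 3. Learning Partial Covariance Operators with One Level or Two

**Single-level objectives.** A *feature tuple* $f=(u,a,v,w)$ consists of bounded measurable maps
$$u:\mathcal X\to\mathbb R^d,\qquad a:\mathcal X\to\mathbb R^p,\qquad v:\mathcal Y\times\mathcal Z\to\mathbb R^q,\qquad w:\mathcal Z\to\mathbb R^k .$$
The output is $u$, and the other maps are auxiliary. Put $F=(u(X),a(X),v(\ddot Y),w(Z))$.

**Definition 3.1.** A *single-level objective* is a functional $\mathcal L_P(f)\in\mathbb R\cup\{+\infty\}$ that depends on $(P,f)$ only through the law of $F$ and is bounded below for each $P$. An *$\varepsilon$-minimizer* satisfies $\mathcal L_P(f)\le\inf\mathcal L_P+\varepsilon$.

The value $+\infty$ allows constraints such as whitening. Further trainable parameters, such as weight matrices, are also allowed. We treat them as part of $f$, and our constructions leave them unchanged.

**Definition 3.2.** A single-level objective is

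- *second-order* if it depends on the law of $F$ only through its mean and covariance;
- *convex* if $\mathcal L_P(f)=\mathbb E\,\ell(F_1,\dots,F_m)$ for i.i.d. copies $F_i$ and some batch size $m$, where $\ell$ is real-valued, measurable, locally bounded, and jointly convex in its $v$ and $w$ arguments when the others are fixed;
- *$L$-Lipschitz* if $w$ is constrained to take values in a fixed subset of the unit ball, and replacing $w$ by another such map $w'$ raises the objective by at most $L\sup|w-w'|$.

The population inner loss, outer loss and regularizers of SpectralCIT depend only on covariances. The nested H-score is also second-order. InfoNCE (van den Oord et al., 2018) and the logistic contrastive loss are convex when the critic is bilinear. With normalized embeddings and fixed temperatures, any signed combination of InfoNCE terms is Lipschitz.

Some restriction of this kind is needed for width to have a meaning. Without one, a loss could pass a scalar $w$ through a space-filling curve and read it as a vector of any length.

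**Two reference objectives.** The first has two levels and uses $q=k=d$:
$$\inf_{u,v:\ \operatorname{Cov}u(X)\preceq I}\ \sup_w\ \Big\{\mathbb E|u(X)-v(\ddot Y)|^2-\mathbb E|u(X)-w(Z)|^2\Big\}.\tag{2}$$
The second has one level and uses $q=d$ and $p=k$. Let $g(x,y,z)=u(x)^\top v(y,z)+a(x)^\top w(z)$, let $X'$ be an independent copy of $X$, and set
$$\mathcal L^{\rm sc}_P(f)=\mathbb E\big[g(X',\ddot Y)^2+2g(X',\ddot Y)-2g(X,\ddot Y)\big].\tag{3}$$
This is the spectral contrastive loss in which $k$ right-hand features are denied access to $Y$. Up to centering and scaling, it is one of the two terms of the nested H-score. It is both second-order and convex.

**Proposition 3.1 (Upper bounds).** *Let $\varepsilon\ge0$.*

*(a) Every $\varepsilon$-optimal pair $(u,v)$ in (2) has $\Delta_P(u)\le\varepsilon$.*

*(b) Every $\varepsilon$-minimizer of (3) has $\Delta_P(u)\le\sum_{j=k+1}^{k+d}\sigma_j(\Sigma_{XZ})^2+\varepsilon$.*

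Both bounds are elementary. Our main results concern whether a better loss could reduce the extra term in (b).

## 4. Limits of Single-Level Objectives

**Second-order objectives.** Call two tuples *twins* if their vectors $F$ have the same mean and covariance. One law defeats all second-order objectives at once.

**Theorem 4.1 (Second-order objectives).** *For all $d\ge1$, $k\ge0$ and $s$, there is a law $P\in\mathcal P(s)$, with $X$ and $Y$ taking at most $k+2d+1$ values, that has the following property. For any $p$ and $q$, every tuple $f$ has a twin $f'$ with*
$$\Delta_P(u')\ \ge\ s_{k+1}^2+\dots+s_{k+d}^2 .$$
*If $s_1=\dots=s_{k+d}$, then $\sigma_1(\Sigma)=\dots=\sigma_d(\Sigma)=s_1$ and $u'$ is blind.*

The twin of an $\varepsilon$-minimizer is an $\varepsilon$-minimizer. Twins agree on every second-order criterion, so adding such criteria as penalties, constraints or tie-breaks cannot help. In particular, the two losses of SpectralCIT cannot be merged into one by any weighting.

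Twins also share the matrix $C_{UV}-C_{UW}C_{WV}$ of feature cross-covariances on which SpectralCIT is based. Whitening alone therefore does not make this matrix a measure of conditional dependence. For instance, let $Z=(Z_1,Z_2,Z_3)$ be independent uniform signs, $X=Z_1$, $u=v=Z_1$ and $w=(Z_2,Z_3)$. The null holds and the features are white, yet the matrix equals $1$. We do not use the validity theorem of Fröhlich et al., whose stated conditions on the features are whitening and sub-Gaussianity.

**Convex and Lipschitz objectives.** Higher moments can distinguish twins, so other losses need a different argument. For $r\ge1$ put
$$\gamma_r=\min\{s_r^2,\ 1/(75r)\}.$$

**Theorem 4.2 (Convex objectives).** *Consider any convex objective, and let $r=10(k+q+d)$. For every $\varepsilon>0$, there are a law $P\in\mathcal P(s)$ and an $\varepsilon$-minimizer under $P$ whose output $u$ is blind, although*
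$$\sum_{j=1}^d\sigma_j(\Sigma)^2\ \ge\ \frac{d\,\gamma_r}{4}.\tag{4}$$
*The same holds for $\varepsilon=0$ if the objective attains its infimum under the law $P_0$ of Appendix C.1, which depends only on $r$ and $s$.*

The bound does not depend on the batch size or on $p$, and it requires no smoothness or curvature of the loss.

**Theorem 4.3 (Lipschitz objectives).** *Consider any $L$-Lipschitz objective, with $L>0$ and arbitrary $p$ and $q$. Let $\varepsilon>0$ and $r=\lceil10d+5k\log(1+4L/\varepsilon)\rceil$. There are a law $P\in\mathcal P(s)$ satisfying (4) and an $\varepsilon$-minimizer under $P$ whose output is blind.*

Both proofs start from a null law with $Z=Y$. We minimize the loss and then delete from $Z$ the information that the minimizer did not use. This only removes competitors, so the minimizer survives. The deleted information remains in $Y$, where it now creates conditional dependence. The main step shows that a quarter of the variance of $Y$ is left unused (Lemma C.2).

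**The minimax deficit.** For a class of laws $\mathcal P$, define
$$\mathcal R(\mathcal L,\mathcal P)=\lim_{\varepsilon\downarrow0}\ \sup\{\Delta_P(u):\ P\in\mathcal P,\ f\text{ is an $\varepsilon$-minimizer under }P\}.$$
Let $\mathcal R_2(\mathcal P)$ and $\mathcal R_{\rm cvx}(\mathcal P)$ be its infima over second-order and convex objectives with the given $k$ and $d$. We allow any $p$ in both cases, any $q$ in the first, and fix $q=d$ in the second.

**Corollary 4.4.** *For every $s$,*
$$\mathcal R_2(\mathcal P(s))=s_{k+1}^2+\dots+s_{k+d}^2,$$
*and (3) attains this value. Moreover:*

*(a) Over laws with $\operatorname{rank}\Sigma_{XZ}\le\kappa$, we have $\mathcal R_2=\min\{d,(\kappa-k)_+\}$.*

*(b) If $s_j=j^{-\alpha}$ with $\alpha\ge1/2$, and $k\ge d$, then $\mathcal R_2\asymp\mathcal R_{\rm cvx}\asymp d\,k^{-2\alpha}$, with constants depending only on $\alpha$.*

*(c) Over laws with $\|\Sigma_{XZ}\|_{\rm HS}\le1$,*
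$$\mathcal R_2=\frac d{k+d},\qquad\frac{d}{3000(k+2d)}\le\mathcal R_{\rm cvx}\le\frac d{k+d}.$$

**Consequence for testing.** Take $d=1$ and $\|\Sigma_{XZ}\|_{\rm HS}\le1$. By Theorem 4.1, there is an alternative with $\sigma_1(\Sigma)^2=1/(k+1)$ on which every tuple has a blind twin. By Proposition 3.1, no minimizer of (3) is blind above this threshold.

To cover alternatives at the local scale $\sigma_1(\Sigma)\asymp n^{-1/2}$, a second-order objective thus needs $k\gtrsim n$. Its matrix of $Z$-features on $n$ observations is then as large as a kernel Gram matrix. The two-level objective (2) needs $k=1$ at every scale.

## 5. Related Work

**Spectral representation learning.** Single-level losses for the leading singular functions of $\Sigma_{XY}$ include the H-score (Wang et al., 2019), the spectral contrastive loss (HaoChen et al., 2021) and the loss of Kostic et al. (2024). Xu and Zheng (2024, Section 5) treat the conditional problem, and the design of (3) is theirs. Yuan, Tang and Huang (2026, Proposition 1) extend their method to distributed features, again under a rank condition. These works analyze particular losses. We know of no earlier lower bound for this problem that covers a whole family of losses.

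**Conditional dependence.** Mondal et al. (2020) estimate conditional mutual information through a min–max problem, and (2) is a least-squares counterpart. Shah and Peters (2020) and Sutherland (2026) give sampling obstructions to CI testing, whereas ours holds in the population. That coarsening $Z$ can create conditional dependence is classical. Thams and Lundborg (2026) study the resulting bias when $Z$ is replaced by an embedding.

**Elicitation and proof techniques.** Elicitation complexity counts the numbers that a loss must predict to identify a statistic (Frongillo and Kash, 2021). For convex losses, lower bounds use the fact that level sets of the minimizer contain affine sections of low codimension (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021). Lemma C.2 turns that fact into a bound on conditional variance. Its random linear tilt and Jacobian comparison come from objective perturbation in differential privacy (Chaudhuri et al., 2011). Lemma C.1 uses the monotonicity of optimal risk under garbling (Blackwell, 1953). Appendix B uses a probabilistic form of a classical construction of stochastic matrices with a prescribed spectrum (Soules, 1983).

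## 6. Conclusions

The inner problem in SpectralCIT is what allows its width to be independent of the dependence between $X$ and $Z$. A single second-order loss must represent that dependence, and in the worst case it loses exactly the next $d$ squared singular values that it has no room for. For spectra $j^{-\alpha}$ with $\alpha\ge1/2$, convex contrastive losses face a barrier of the same order.

**Limitations.** The lower bounds exhibit a bad minimizer. They show that a small loss cannot certify good features, but not that a given optimizer will find bad ones. Our objectives see the data only through learned features of individual observations. This excludes fixed kernels, untrained random features, and joint critics evaluated on mismatched tuples. The convex bound counts the width of $v$ as well as that of $w$, and it does not match the upper bound for spectra decaying more slowly than $j^{-1/2}$. We do not know whether the logarithm in Theorem 4.3 is sharp.

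## A. Proof of Proposition 3.1

A bar denotes centering. Write $\sigma_j=\sigma_j(\Sigma)$ and $b_j=\sigma_j(\Sigma_{XZ})^2$. Bounded functions are dense in $L^2$ and both objectives are $L^2$-continuous. We may therefore bound their infima using square-integrable features.

**(a)** The supremum in (2) is given by $w=\mathbb E[u\mid Z]$, and the best $v$ is $\mathbb E[u\mid\ddot Y]$. The value at $(u,v)$ is thus at least $-\sum_j\|\Sigma^*\bar u_j\|^2$, with equality for the best $v$. The constraint gives $\sum_j\bar u_j\otimes\bar u_j\preceq\Pi_u$, so the value is at least $-\|\Pi_u\Sigma\|_{\rm HS}^2$. The leading left singular functions achieve $-\sum_{j\le d}\sigma_j^2$. Comparing these two values proves (a).

**(b)** For a finite-rank operator $G:L_0^2(\ddot Y)\to L_0^2(X)$, set
$$\Lambda(G)=\|G\|_{\rm HS}^2-2\operatorname{tr}(G^*\Sigma_{X\ddot Y}).$$
Let $G$ have kernel $\bar u^\top\bar v+\bar a^\top\bar w$. Centering a kernel in both variables is an orthogonal projection in $L^2(P_X\times P_{\ddot Y})$. Hence $\mathcal L^{\rm sc}_P(f)\ge\Lambda(G)$, with equality for centered features.

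Let $\Pi=\Pi_u$, and let $\Pi'$ project onto the range of $(I-\Pi)G$. Then $\Pi'$ is orthogonal to $\Pi$ and has rank at most $k$, and $G=\Pi G+\Pi'G$. The kernel of $\Pi'G$ depends on $(y,z)$ only through $z$. Completing the square in each part and using (1) gives
$$\begin{aligned}\Lambda(G)&\ge-\|\Pi\Sigma_{X\ddot Y}\|_{\rm HS}^2-\|\Pi'\Sigma_{XZ}\|_{\rm HS}^2\\&=-\|\Pi\Sigma\|_{\rm HS}^2-\|(\Pi+\Pi')\Sigma_{XZ}\|_{\rm HS}^2\ \ge\ -\|\Pi\Sigma\|_{\rm HS}^2-\sum_{j\le k+d}b_j .\end{aligned}$$

For comparison, take $(u,v)$ from the rank-$d$ truncated singular value decomposition of $\Sigma$, and $(a,w)$ from the rank-$k$ truncation of $\Sigma_{XZ}$. The coordinates of this $v$ are orthogonal to functions of $Z$, so the loss equals $-\sum_{j\le d}\sigma_j^2-\sum_{j\le k}b_j$. This bounds the infimum from above, and (b) follows. ∎

## B. Proof of Theorem 4.1

**The law.** Let $X,J,\omega$ be independent. Take $X$ uniform on $\{0,\dots,k+2d\}$ and $\omega$ uniform on $[0,1]$. Let $J\in\{0,\dots,k+d\}$ satisfy $\mathbb P(J\ge j)=s_j^2$ for $1\le j\le k+d$. Define
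$$Z=(J,\ \min(X,J),\ \omega),\qquad Y=X\,\mathbf 1\{J\ge1\}.$$

Put $H=L_0^2(X)$, and let $H_j$ be the space of centered functions of $\min(X,j)$. These spaces are nested, with $\dim H_j=j$. Choose unit vectors $\phi_j\in H_j\ominus H_{j-1}$ for $1\le j\le k+2d$.

Given $J=i$, conditioning on $Z$ projects onto $H_i$. Therefore
$$\Sigma_{ZX}\phi_j=\phi_j(X)\mathbf 1\{J\ge j\}.$$
So $\mathsf B=\Sigma_{XZ}\Sigma_{ZX}$ is diagonal in the basis $(\phi_j)$, with entries $s_1^2,\dots,s_{k+d}^2$ followed by $d$ zeros. In particular, $P\in\mathcal P(s)$.

The operator $\mathsf A=\Sigma_{\ddot YX}$ is $h\mapsto h(X)\mathbf 1\{J\ge1\}$, so $\mathsf A^*\mathsf A=s_1^2I$. By (1),
$$\Sigma\Sigma^*=s_1^2I-\mathsf B,\qquad\sigma_1(\Sigma)=\dots=\sigma_d(\Sigma)=s_1.\tag{5}$$

**Moving the features of $X$.** Fix $f$. Let $\mathcal U,\mathcal V,\mathcal W$ be the spans of the centered coordinates of $u,v,w$, and let $l=\dim\mathcal W\le k$.

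Take a singular value decomposition of $\Sigma_{XZ}$ restricted to $\mathcal W$. It gives an orthonormal basis $e_1,\dots,e_l$ of $\mathcal W$, orthonormal vectors $h_1,\dots,h_l\in H$, and numbers $c_1\ge\dots\ge c_l\ge0$ with $\Sigma_{XZ}e_i=c_ih_i$. Restriction does not increase singular values, so $c_i\le s_i$.

The $h_i$ and $\mathcal U$ together span at most $k+d$ dimensions. Hence there is an orthogonal map $\mathsf R$ of $H$ with
$$\mathsf Rh_i=\phi_i\quad(i\le l),\qquad\mathsf R\,\mathcal U\subseteq H_{k+d}.$$

**Moving the other features.** Let $\zeta_i=\sqrt2\cos(\pi i\omega)$ for $i\ge1$. These functions are centered, orthonormal and independent of $(X,J)$. For $i\le l$ set
$$e_i'=\frac{c_i}{s_i^2}\,\Sigma_{ZX}\phi_i+\sqrt{1-c_i^2/s_i^2}\ \zeta_i ,$$
with $e_i'=\zeta_i$ if $s_i=0$. The $e_i'$ are bounded orthonormal functions of $Z$, and $\Sigma_{XZ}e_i'=c_i\phi_i$. For $h\in H$,
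$$\langle\mathsf A\mathsf Rh,e_i'\rangle=c_i\langle\mathsf Rh,\phi_i\rangle=c_i\langle h,h_i\rangle=\langle\mathsf Ah,e_i\rangle .$$
Together with $\mathsf A^*\mathsf A=s_1^2I$, this shows that
$$\mathsf O:\ \mathsf Ah+\sum_i\alpha_ie_i\ \longmapsto\ \mathsf A\mathsf Rh+\sum_i\alpha_ie_i'$$
preserves inner products. It is therefore a well-defined isometry on $\mathsf AH+\mathcal W$. Extend it to $\mathsf AH+\mathcal W+\mathcal V$ by sending an orthonormal basis of the remaining orthogonal complement to $\zeta_{l+1},\zeta_{l+2},\dots$.

Define $f'$ by applying $\mathsf R$ to $\bar u,\bar a$ and $\mathsf O$ to $\bar v,\bar w$, and then restoring the means. All new features are bounded, and $w'$ is a function of $Z$. Covariances within $(u,a)$ and within $(v,w)$ are preserved because both maps are isometries. Covariances between the two groups are preserved because
$$\operatorname{Cov}(\mathsf Rh,\mathsf Og)=\langle\mathsf A\mathsf Rh,\mathsf Og\rangle=\langle\mathsf O\mathsf Ah,\mathsf Og\rangle=\operatorname{Cov}(h,g).$$
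Thus $f'$ is a twin of $f$.

**The deficit.** Let $d'=\operatorname{rank}\Pi_{u'}\le d$. The range of $\Pi_{u'}$ lies in $H_{k+d}$. So $\operatorname{tr}(\Pi_{u'}\mathsf B)$ is at least the sum of the $d'$ smallest among $s_1^2,\dots,s_{k+d}^2$. By (5),
$$\Delta_P(u')=(d-d')s_1^2+\operatorname{tr}(\Pi_{u'}\mathsf B)\ \ge\ \sum_{j=k+1}^{k+d}s_j^2 .$$
If $s_1=\dots=s_{k+d}$, then $\Sigma\Sigma^*$ vanishes on $H_{k+d}$, so $u'$ is blind. ∎

## C. Proofs for Convex and Lipschitz Objectives

### C.1. Coarsening the conditioning variable

Fix $r\ge d$ and put $\beta=\sqrt{3r\gamma_r}\le1/5$. Let $Y$ be uniform on $[-1,1]^r$. Given $Y=y$, let $X$ take the value $x=(i,\xi)\in\{1,\dots,r\}\times\{\pm1\}$ with probability
$$\pi_x(y)=\frac{1+\beta\xi y_i}{2r}.$$
For a function $T$ of $Y$, let $P^T$ be the law of $(X,Y,Z)$ with $Z=T$. The law $P_0=P^Y$ satisfies $\mathcal H_0$.

For any random vector $T$, write $\operatorname{mmse}(T)=\mathbb E|Y-\mathbb E[Y\mid T]|^2$. This is the infimum of $\mathbb E|Y-g(T)|^2$ over bounded continuous $g$. Consequently,
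$$T_n\to T\text{ in probability}\quad\Longrightarrow\quad\operatorname{mmse}(T)\ge\limsup_n\operatorname{mmse}(T_n).\tag{6}$$

**Lemma C.1.** *Let $f$ be an $\varepsilon$-minimizer of a single-level objective under $P_0$. Let $T$ be a function of $Y$ that determines both $w(Y)$ and $\mathbb E[u(X)\mid Y]$, and suppose $\operatorname{mmse}(T)\ge r/12$. Then $P^T$ belongs to $\mathcal P(s)$, satisfies (4), and admits an $\varepsilon$-minimizer with blind output $u$.*

*Proof.* Every tuple under $P^T$ defines a tuple under $P_0$ with the same law of $F$. The infimum under $P^T$ is therefore no smaller than under $P_0$. Since $w(Y)$ is a function of $T$, the tuple $f$ is also available under $P^T$, with the same value. It is thus an $\varepsilon$-minimizer there. Its output is blind because $\mathbb E[u(X)\mid Y]$ is a function of $T$.

The variable $X$ is uniform, so the functions $\phi_j(i,\xi)=\sqrt r\,\xi\,\mathbf 1\{i=j\}$ are centered and orthonormal. For $h\in L_0^2(X)$, direct summation gives
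$$\mathbb E[h(X)\mid Y]=\sqrt{3\gamma_r}\,\sum_{j=1}^r\langle h,\phi_j\rangle\,Y_j .$$
The variables $\sqrt3\,Y_j$ are orthonormal. Hence $\Sigma_{XT}$ has rank at most $r$ and norm at most $\sqrt{\gamma_r}\le s_r$, so $P^T\in\mathcal P(s)$.

The same formula shows that $\Sigma$ has rank at most $r$ and that
$$\|\Sigma\|_{\rm HS}^2=3\gamma_r\operatorname{mmse}(T)\ge r\gamma_r/4 .$$
The $d$ largest squared singular values carry at least a fraction $d/r$ of this sum, which proves (4). ∎

### C.2. Convex minimizers leave variance unexplained

**Lemma C.2.** *Let $\Omega\subseteq\mathbb R^K$ be open and convex. For each $x$, let $G_x\in C^2(\Omega)$ have a positive definite Hessian everywhere. Assume that $G_x-\langle e,\cdot\rangle$ has compact sublevel sets for every $e\in\mathbb R^K$. Put*
$$t(y)=\operatorname*{arg\,min}_{t\in\Omega}\ \sum_x\pi_x(y)G_x(t).$$
*Let $Q$ be a function of $Y$ with at most $M$ values. If $r\ge10K+5\log M$, then $\operatorname{mmse}(t(Y),Q)\ge r/12$.*

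*Proof.* We double the distance from $Y$ to its conditional mean and show that the resulting vector has a small density. Its second moment must then be large.

**Step 1: Jacobians.** For $y\in[-3,3]^r$, the weights $\pi_x(y)$ are still positive and sum to one. Define
$$\Psi(t,y)=\sum_x\pi_x(y)\nabla G_x(t),\qquad D(t,y)=\det\sum_x\pi_x(y)\nabla^2G_x(t).$$
The map $\Psi$ is affine in $y$. For fixed $y$, it is injective in $t$ by strict convexity, and it is onto $\mathbb R^K$ by the sublevel assumption. It is therefore a diffeomorphism $\Omega\to\mathbb R^K$ with Jacobian $D(t,y)$.

Since $(1+\beta)/(1-3\beta)\le3$, we have $\pi_x(y')\le3\pi_x(y)$ whenever $y'\in[-1,1]^r$ and $y\in[-3,3]^r$. The determinant is monotone on positive definite matrices, so for such $y'$ and $y$,
$$D(t,y')\le3^KD(t,y).\tag{7}$$

**Step 2: a random tilt.** Let $N$ be uniform on $[-1,1]^K$ and independent of $Y$. For $\tau>0$, define $T_\tau$ by $\Psi(T_\tau,Y)=\tau N$. By change of variables, $(Y,T_\tau)$ has density
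$$\varphi(y,t)=2^{-r}(2\tau)^{-K}D(t,y)\,\mathbf 1\{|y|_\infty\le1,\ |\Psi(t,y)|_\infty\le\tau\}.$$

**Step 3: dilation.** Let $\mu(T_\tau,Q)=\mathbb E[Y\mid T_\tau,Q]$ and $\tilde Y=2Y-\mu(T_\tau,Q)$. Because $\Psi$ is affine in $y$,
$$\Psi(T_\tau,\tilde Y)=\tau\big(2N-\mathbb E[N\mid T_\tau,Q]\big).$$
Hence $(\tilde Y,T_\tau)$ lies almost surely in the set where $|y|_\infty\le3$ and $|\Psi(t,y)|_\infty\le3\tau$.

Split according to the value $j$ of $Q$, and change variables in $y$ for fixed $t$. On the set just described, the density of $(\tilde Y,T_\tau)$ is at most
$$\sum_j2^{-r}\varphi\Big(\frac{y+\mu(t,j)}2,\ t\Big)\ \le\ M\,4^{-r}(2\tau)^{-K}\,3^KD(t,y),$$
where the inequality uses (7). The substitution $e=\Psi(t,y)$ gives
$$\int_\Omega D(t,y)\,\mathbf 1\{|\Psi(t,y)|_\infty\le3\tau\}\,dt=(6\tau)^K .$$
Integrating out $t$, we find that $\tilde Y$ has density at most $M\,9^K4^{-r}$.

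**Step 4: entropy.** The differential entropy therefore satisfies
$$h(\tilde Y)\ge r\log4-K\log9-\log M\ge r(\log4-0.22).$$
An isotropic Gaussian maximizes entropy for a given second moment, so
$$\mathbb E|\tilde Y|^2\ \ge\ \frac{r}{2\pi e}\,e^{2h(\tilde Y)/r}\ \ge\ \frac{16\,e^{-0.44}}{2\pi e}\,r\ >\ 0.6\,r .$$
On the other hand, $\tilde Y=\mu+2(Y-\mu)$ is an orthogonal sum, and $\mathbb E|Y|^2=r/3$. Thus
$$\mathbb E|\tilde Y|^2=r/3+3\operatorname{mmse}(T_\tau,Q).$$
It follows that $\operatorname{mmse}(T_\tau,Q)>r/12$. As $\tau\to0$, we have $T_\tau\to t(Y)$ almost surely, and (6) completes the proof. ∎

### C.3. Proof of Theorem 4.2

Take an $\varepsilon$-minimizer under $P_0$ and freeze $(u,a)$. Under $P_0$, the pair $\rho=(v,w)$ is a function of $Y$ with values in $\mathbb R^{q+k}$. The objective becomes
$$\mathcal J(\rho)=\mathbb E\,\ell_{X_1,\dots,X_m}\big(\rho(Y_1),\dots,\rho(Y_m)\big),$$
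where the $\ell_{x_1,\dots,x_m}$ are finitely many real-valued convex functions.

Choose $R>0$ so that the given minimizer lies in $\mathcal K=\{\rho\in L^2:|\rho|\le R\text{ a.s.}\}$. This set is convex and weakly compact. On it, $\mathcal J$ is convex and Lipschitz, hence weakly lower semicontinuous. So $\mathcal J$ has a unique minimizer $\rho^*$ of least $L^2$ norm in $\mathcal K$, and $(u,a,\rho^*)$ is again an $\varepsilon$-minimizer.

By Lemma C.1, it suffices to prove
$$\operatorname{mmse}\big(\rho^*(Y),\ \mathbb E[u(X)\mid Y]\big)\ge r/12.\tag{8}$$

**Step 1: smooth approximation.** Mollify each $\ell_{x_1,\dots,x_m}$ to obtain a smooth convex function $\ell^n_{x_1,\dots,x_m}$ that is within $n^{-2}$ of it whenever all $m$ arguments have norm at most $R$. Let $\mathcal J^n$ be the resulting objective. Let $b(t)=1/(R^2-|t|^2)$ for $|t|<R$, and $b(t)=+\infty$ otherwise.

Choose first $\delta_n\in(0,1)$ and then $\eta_n>0$ so small that
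$$\mathcal J\big((1-\delta_n)\rho^*\big)+\eta_n\,\mathbb E\,b\big((1-\delta_n)\rho^*(Y)\big)\le\mathcal J(\rho^*)+n^{-2}.$$
The functional
$$\mathcal J^n(\rho)+\|\rho\|^2/n+\eta_n\,\mathbb E\,b(\rho(Y))\tag{9}$$
is convex and, by Fatou's lemma, lower semicontinuous. It therefore has a minimizer $\rho_n$ on $\mathcal K$, and $|\rho_n|<R$ almost surely. Comparison with $(1-\delta_n)\rho^*$ gives
$$\mathcal J(\rho_n)+\|\rho_n\|^2/n\le\mathcal J(\rho^*)+\|\rho^*\|^2/n+3n^{-2}.$$
Hence $\mathcal J(\rho_n)\to\mathcal J(\rho^*)$ and $\|\rho_n\|^2\le\|\rho^*\|^2+3/n$. Every weak limit point of $(\rho_n)$ is thus a minimizer with norm at most $\|\rho^*\|$, so it equals $\rho^*$. Weak convergence together with the norm bound gives $\rho_n\to\rho^*$ in $L^2$.

**Step 2: from batches to single observations.** Consider $\ell^n_{X_1,\dots,X_m}(\rho_n(Y_1),\dots,\rho_n(Y_m))$. Let $g_{x,i}(t)$ be its expectation after the $i$th pair $(X_i,\rho_n(Y_i))$ is replaced by $(x,t)$. On $|t|<R$, put
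$$g_x(t)=\sum_{i=1}^mg_{x,i}(t)+|t|^2/n+\eta_nb(t).$$
This function is smooth, has Hessian at least $(2/n)I$, and tends to infinity at the boundary.

Differentiate (9) at $\rho_n$ in a bounded direction $\psi$ supported on $\{|\rho_n|\le R-\delta\}$, for some $\delta>0$. Independence of the batch elements gives
$$\mathbb E\big\langle\nabla g_X(\rho_n(Y)),\ \psi(Y)\big\rangle=0 .$$
Since $\psi$ and $\delta$ are arbitrary, $\sum_x\pi_x(Y)\nabla g_x(\rho_n(Y))=0$ almost surely.

Now set $G_x(t,t')=g_x(t)+|t'-u(x)|^2$ on $\{|t|<R\}\times\mathbb R^d$. The minimizer of $\sum_x\pi_x(Y)G_x$ is almost surely $(\rho_n(Y),\mathbb E[u(X)\mid Y])$. Lemma C.2, with $K=q+k+d$ and $M=1$, gives (8) with $\rho_n$ in place of $\rho^*$. Step 1 and (6) then give (8). ∎

### C.4. Proof of Theorem 4.3

Take an $\varepsilon/2$-minimizer under $P_0$. Choose a maximal $\varepsilon/(2L)$-separated subset of the allowed values of $w$. By a volume comparison, it has $M\le(1+4L/\varepsilon)^k$ points.

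Round $w$ to a nearest such point, and call the result $w'$. The objective rises by at most $\varepsilon/2$, so the new tuple is an $\varepsilon$-minimizer.

Apply Lemma C.2 with $Q=w'(Y)$, $K=d$ and $G_x(t)=|t-u(x)|^2$, for which $t(Y)=\mathbb E[u(X)\mid Y]$. Lemma C.1 with $T=(t(Y),Q)$ finishes the proof. ∎

## D. Proof of Corollary 4.4

The formula for $\mathcal R_2(\mathcal P(s))$ combines Proposition 3.1(b) with Theorem 4.1. Part (a) is the case $s_j=\mathbf 1\{j\le\kappa\}$.

For (b), the upper bound holds because (3) is convex. For the lower bound, Theorem 4.2 applies with $r=10(k+2d)\le30k$, and $\gamma_r\ge r^{-2\alpha}/75$.

For (c), the squared singular values of $\Sigma_{XZ}$ decrease and sum to at most one. Hence $\sum_{j=k+1}^{k+d}\sigma_j(\Sigma_{XZ})^2\le d/(k+d)$, which gives both upper bounds. The lower bound on $\mathcal R_2$ follows from Theorem 4.1 with $s_j^2=\mathbf 1\{j\le k+d\}/(k+d)$. The lower bound on $\mathcal R_{\rm cvx}$ follows from Theorem 4.2 with $r=10(k+2d)$ and $s_j^2=\mathbf 1\{j\le r\}/r$. ∎
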